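# Verifying Causal Formulas in Collections of Graphs: Do-Calculus Is Complete for Sum–Product–Quotient Identities in Positive Discrete Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A causal abstraction describes a collection of causal graphs. One formula may identify an effect throughout the collection although no single derivation holds in all of its graphs. Do separate derivations always suffice, and can the validity of a formula be decided? We answer both questions for acyclic models with hidden confounders, positive distributions and finite state spaces of unbounded size. Our formulas are rational linear combinations of expressions built from interventional probabilities by products, quotients and summation over variables. We prove that every identity between such formulas that is valid in a diagram follows from do-calculus and elementary algebra. Validity is decidable, and is polynomial-time Turing equivalent to graph isomorphism. For any finite collection of graphs, we deduce an algorithm that decides whether an effect is identified at almost every observational distribution, on all sufficiently large state spaces. Identifiability at every positive distribution is decidable whenever the equality constraints of one graph in the collection hold in all the others.

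## 1 Introduction

Do-calculus is complete for identification in a causal diagram: if an effect is identifiable, the calculus derives some formula for it (Huang & Valtorta, 2006; Shpitser & Pearl, 2006). When the diagram is only partly known, this guarantee is too weak. We then need to know whether a *particular* formula, obtained in one candidate diagram, is also correct in the others.

Yvernes et al. (2026) showed that the distinction matters. The adjustment formula is correct in both $Z\leftarrow X\to Y$ and $X\leftarrow Z\to Y$, but no derivation identifies the effect in both graphs at once. They call for more flexible tools than a common derivation, and for procedures that decide identifiability in collections. The natural relaxation is to allow one derivation per graph. The classical completeness theorem does not say that this certifies every correct formula, and it gives no way to refute an incorrect one.

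Complete validity criteria are known for particular formulas, notably adjustment (Shpitser et al., 2010; Perković et al., 2018) and the front-door formula (arXiv:2612.17270). Freni et al. (2026) formulate the general verification problem and give a randomized falsifier that is correct relative to a parametric family. Tikka (2026) gives a test that is sufficient but not necessary, and asks whether every derivable functional that is valid in a diagram has a derivation there. Logics of causal probability with summation have also been studied (van der Zander et al., 2023; Ibeling et al., 2024). With inequalities, Boolean connectives, free value variables and unrestricted ranges, they become undecidable. To our knowledge, no decision procedure was known for nonparametric verification of general formulas.

Our contributions concern positive models with finite state spaces, and the formulas of Definition 1.

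- We prove that do-calculus, with the elementary laws of products and sums, derives **every** valid identity between formulas. Each formula has a unique normal form in each diagram (Theorem 2).
- We show that validity is decidable, and exactly as hard as graph isomorphism under polynomial-time Turing reductions (Theorem 3).
- For every finite collection of diagrams, we characterize and decide identifiability at almost every distribution on large state spaces (Theorem 4).
- We decide identifiability through graphs for collections with a least constrained member. These include collections in which no common derivation exists (Corollary 2).

The main difficulty is division under a summation sign. We remove it by working in characteristic $p$, in a ring where the inverse of each denominator is its $(p-1)$th power. We then count embeddings, as in Lovász (1967). The role of automorphisms of order $p$ in modular counting is familiar from Faben & Jerrum (2015).

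Section 2 gives the background, and Section 3 defines the notions of identifiability. Section 4 states the results, Section 5 discusses their scope, and Section 6 concludes. Full proofs are in the Appendix.

## 2 Preliminaries

### 2.1 Causal Models

**Graphs.** A *diagram* $G$ is an acyclic directed mixed graph on a finite set $V$. The *districts* of $A\subseteq V$ are its connected components under the bidirected edges inside $A$. A *sink* of $A$ is a vertex of $A$ with no child in $A$. We write $\mathcal S(G)$ for the nonempty sets that form a single district, and $\mathrm{Pa}(S)$ for the parents of vertices of $S$.

**Models.** A *model of $G$* is a structural causal model inducing $G$ in which every observed variable has a finite state space with at least two elements, and $P(V)>0$. Exogenous variables are unrestricted, and mechanisms may ignore arguments. A distribution is *compatible* with $G$ if it comes from a model of $G$. Since $P(y\mid \mathrm{do}(x))\ge P(y,x)$, all interventional probabilities in a model are positive.

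### 2.2 Formulas and Derivations in a Single Graph

An *index* has a *sort* $v\in V$ and ranges over the states of $v$. Several indices may have the same sort, as $x$ and $x'$ do in the front-door formula. An *atom* is a term $P(y\mid \mathrm{do}(x),z)$ on disjoint sets of variables, with one index for each variable.

**Definition 1 (Formulas).** An *expression* is built from $1$ and atoms by products, inverses and sums $\sum_i$ over an index. A *formula* is a linear combination of expressions with rational coefficients. An identity between formulas is *valid in $G$* if it holds in every model of $G$, for all values of its free indices.

Sums and quotients may be nested to any depth. Next we make precise the probability manipulations that accompany do-calculus.

**Definition 2 (Derivations).** An identity is *derivable in $G$* if one side can be rewritten into the other by the following rules, applied in either direction to any subexpression.

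- **(D1)** The commutative group laws for products and inverses, and collecting like terms.
- **(D2)** Renaming a summed index, exchanging two sums, and $\sum_i EF=E\sum_iF$ when $i$ is not free in $E$.
- **(D3)** Marginalization, including summation to $1$, and $P(y\mid \mathrm{do}(x),z)=P(y,z\mid \mathrm{do}(x))/P(z\mid \mathrm{do}(x))$.
- **(D4)** The three rules of do-calculus (Pearl, 2009), when their separation conditions hold in $G$.

All these rules are sound. Rule (D2) corresponds to the local computation axioms of Shenoy & Shafer (1990).

**Example 1.** No fixed state-space size suffices to test validity. In $A\to B$, the identity $\det\big(P(a_i,b_j)\big)_{0\le i,j\le d}=0$ holds whenever $A$ has at most $d$ states, but it is not valid.

We use the c-factors of Tian & Pearl (2002). Write $i_A$ for a tuple with one index of each sort in $A$, and put
$$Q[A]=P(i_A\mid \mathrm{do}(i_{V\setminus A})),\qquad Q[\emptyset]=1,\qquad q_S=P(i_S\mid \mathrm{do}(i_{\mathrm{Pa}(S)\setminus S}))\quad(S\in\mathcal S(G)).$$

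**Lemma 1 (Tian & Pearl, 2002; Huang & Valtorta, 2006).** The following identities are derivable in $G$:
$$P(y\mid \mathrm{do}(x),z)=\frac{\sum_{V\setminus(X\cup Y\cup Z)}Q[V\setminus X]}{\sum_{V\setminus(X\cup Z)}Q[V\setminus X]},\tag{1}$$
$$Q[A]=\prod_{S\text{ district of }A}q_S,\tag{2}$$
$$\sum_{i_v}q_S=\prod_{S'\text{ district of }S\setminus v}q_{S'}\qquad(v\text{ a sink of }S).\tag{3}$$
Moreover, fix a topological order. For each district $S$ of $A$,
$$q_S=\prod_{v\in S}\frac{\sum_{A_{>v}}Q[A]}{\sum_{A_{\ge v}}Q[A]}.\tag{4}$$

We also use the classical identification theorem. There is an algorithm that decides whether a query $\tau=P(y\mid \mathrm{do}(x),z)$ is identifiable in $G$ and, if so, returns a do-free expression $\psi_G$ such that $\tau=\psi_G$ is valid in $G$ (Shpitser & Pearl, 2006; see Kivva et al., 2023, for positive models).

## 3 Identifiability in a Collection of Graphs

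Let $\mathcal C$ be a collection of diagrams on $V$. We recall three notions from Yvernes et al. (2026), restricted to the models above.

- The query $\tau$ is *identifiable through graphs* (**IG**) if one functional of $P(V)$ gives its value in all models of all $G\in\mathcal C$.
- It is **IGP** at $P^\star$ if all such models with distribution $P^\star$ agree on it.
- It is *identifiable by common derivation* (**ICD**) if one derivation, holding in every $G\in\mathcal C$, makes it do-free.

We add one notion on each side of IG.

**Definition 3 (Identifiability by Separate Derivations, ISD).** The query is ISD in $\mathcal C$ if there is a do-free formula $\Phi$ such that $\tau=\Phi$ is derivable in each $G\in\mathcal C$. The derivation may depend on $G$.

For fixed state spaces, the distributions compatible with $G$ have an injective polynomial parametrization by a subset of a Euclidean space with nonempty interior (Appendix B.1). "Almost every" refers to Lebesgue measure in these coordinates.

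**Definition 4 (Generic IGP).** The query is *generically IGP* in $\mathcal C$ if the following holds whenever all state spaces are sufficiently large: for every $G\in\mathcal C$, the query is IGP in $\mathcal C$ at almost every distribution compatible with $G$.

Only the true distribution is assumed generic. The competing models need not be faithful. With derivations as in Definition 2, soundness gives
$$\text{ICD}\ \Rightarrow\ \text{ISD}\ \Rightarrow\ \text{IG}\ \Rightarrow\ \text{generic IGP}.$$

**Definition 5 (Constraint Order).** We write $G\preceq G'$ if every do-free identity valid in $G'$ is valid in $G$.

For instance, $G\preceq G'$ when $G$ is a subgraph of $G'$, when they have the same compatible distributions, or when $G'$ is a complete DAG.

## 4 Completeness and Decidability

### 4.1 Normal Forms

We first set probability aside. Take any finite set of sorts and any finite set of symbols, each with a list of argument sorts. An atom is now a symbol applied to indices. An *interpretation* assigns to each sort a finite set with at least two elements, and to each symbol an arbitrary positive array.

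**Definition 6 (Networks).** Networks and prime networks are defined recursively. A *network* $T$ has a finite set $U$ of *own indices*, an integer exponent $e(a)$ for each atom $a$ (almost all zero), and a finite multiset $\mathcal D$ of prime networks, its *denominators*. It stands for
$$\sum_U\ \prod_a a^{e(a)}\prod_{R\in\mathcal D}R^{-1}.$$

Its *factors* are its denominators and the atoms with $e(a)\neq0$. A factor *contains* its free indices. Two own indices are *adjacent* if some factor contains both. Connected sets are always nonempty.

For $W\subseteq U$, the network $T|_W$ has own indices $W$ and those factors of $T$ that contain an index of $W$. The network $T$ is *prime* if $U$ is connected and $T=T|_U$.

The *bound* indices of a network are the own indices at all depths. We keep them distinct from each other and from free indices. Two networks are *isomorphic* if they differ only by a sort-preserving renaming of bound indices.

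**Definition 7 (Reduced Networks).** A network $T$ is *reduced* if its denominators are reduced and no $T|_W$, with $W$ connected, is isomorphic to a denominator of $T$.

Thus no partial sum in a reduced network visibly cancels a denominator. The next theorem says that there are no other cancellations.

**Theorem 1 (Independence).** Let $T_1,\dots,T_m$ be pairwise non-isomorphic reduced networks, and let $c_1,\dots,c_m\in\mathbb Q$. If $\sum_tc_tT_t=0$ in every interpretation, for all values of the free indices, then every $c_t$ is zero.

*Proof sketch.* For a large prime $p$, replace each denominator of multiplicity $k$ by $p-k$ copies in the numerator, recursively. This gives a division-free network $T^{(p)}$. The assumed identity implies the same relation, modulo $p$, between the numbers of embeddings of any division-free network into the $T_t^{(p)}$. If $T$ is reduced, then $T^{(p)}$ determines $T$ and has no automorphism of order $p$. Counting embeddings of a largest $T_t^{(p)}$ therefore isolates its coefficient. See Appendix A.2. ∎

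**Example 2.** The reduced network $\sum_i 1/\sum_j\theta(i,j)$ unfolds to a star with $p-1$ leaves. The network $\sum_{i,j'}\theta(i,j')/\sum_j\theta(i,j)$ is not reduced, and unfolds to a star with $p$ leaves. The cancellation has become a symmetry of order $p$.

### 4.2 Every Valid Identity Is Derivable

Now take the $q_S$, for $S\in\mathcal S(G)$, as symbols. An own index of sort $v$ is *barren* if exactly one factor contains it, that factor is an atom $q_S$ with exponent $1$, and $v$ is a sink of $S$. A reduced network is *$G$-reduced* if it has no barren index at any depth. A *normal form* is a linear combination of pairwise non-isomorphic $G$-reduced networks with nonzero coefficients.

**Theorem 2 (Completeness for Identities).** Let $G$ be a diagram. Every formula is derivably equal in $G$ to a normal form, which is unique up to isomorphism of its networks. For formulas $\Phi$ and $\Psi$, the following are equivalent:

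1. $\Phi=\Psi$ is valid in $G$, that is, in all its positive models with finite state spaces;
2. $\Phi=\Psi$ is derivable in $G$;
3. $\Phi$ and $\Psi$ have the same normal form.

*Proof sketch.* Lemma 1 and cancellation give a normal form. Substituting a latent-variable parametrization turns distinct $G$-reduced networks into distinct reduced networks over unconstrained arrays. Theorem 1 then applies. See Appendix A.3. ∎

**Example 3.** Let $\tau=P(y\mid \mathrm{do}(x))$ and $\Phi=\sum_zP(y\mid x,z)P(z)$. In the three graphs used by Yvernes et al. (2026), the normal forms are as follows.

| Diagram | $\tau$ | $\Phi$ |
|---|---|---|
| $G_1: Z\leftarrow X\to Y$ | $q_Y(y,x)$ | the same |
| $G_2: X\leftarrow Z\to Y$ | $\sum_zq_Y(y,z)q_Z(z)$ | the same |
| $G_3: X\to Z\to Y$ | $\sum_zq_Y(y,z)q_Z(z,x)$ | $\sum_{z,x'}q_Y(y,z)q_Z(z,x')q_X(x')$ |

So $\Phi$ is valid in $G_1$ and $G_2$, and invalid in $G_3$.

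**Theorem 3 (Complexity of Verification).** Given a diagram $G$ and formulas $\Phi,\Psi$ written out in full, deciding whether $\Phi=\Psi$ is valid in $G$ is polynomial-time Turing equivalent to graph isomorphism. Hardness already holds for verifying a do-free expression for $P(b\mid \mathrm{do}(a))$ in $A\to B$.

The proof is in Appendix A.4. By Babai (2016), verification takes quasipolynomial time.

### 4.3 Deciding Identifiability in Collections

The first consequence follows at once from Theorems 2 and 3.

**Corollary 1.** A query is ISD in $\mathcal C$ if and only if it is IG with a functional given by a formula. Whether a given formula identifies the query throughout $\mathcal C$ is decidable.

The next result needs no candidate formula.

**Theorem 4 (Generic Identifiability).** For a finite collection $\mathcal C$ and a query $\tau=P(y\mid \mathrm{do}(x),z)$, the following are equivalent:

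1. $\tau$ is generically IGP in $\mathcal C$;
2. $\tau$ is identifiable in each $G\in\mathcal C$, and $\tau=\psi_{G'}$ is derivable in $G$ whenever $G,G'\in\mathcal C$ and $G\preceq G'$.

These conditions are decidable.

*Proof sketch.* If $G\not\preceq G'$, almost every distribution of $G$ refutes $G'$. If $G\preceq G'$, every distribution of $G$ close to uniform is compatible with $G'$. The two answers must then agree almost everywhere on an open set, and hence everywhere. See Appendix B.2. ∎

**Corollary 2.** Suppose that some $G^\star\in\mathcal C$ satisfies $G\preceq G^\star$ for all $G\in\mathcal C$. Then ISD, IG and generic IGP are equivalent and decidable. They hold if and only if $\tau$ is identifiable in $G^\star$ and $\tau=\psi_{G^\star}$ is derivable in every $G\in\mathcal C$.

*Proof.* Generic IGP implies the stated condition by Theorem 4. That condition implies ISD, and the implications of Section 3 close the cycle. ∎

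**Example 4.** Let $G_0$ be the complete DAG with order $Z,X,Y$. Corollary 2 applies to $\{G_0,G_1,G_2\}$, and Example 3 shows that $P(y\mid \mathrm{do}(x))$ is IG. It is not ICD, because ICD already fails in $\{G_1,G_2\}$ (Yvernes et al., 2026).

**Example 5.** The chains $Z\to X\to Y$ and $Z\to Y\to X$ are incomparable under $\preceq$, since each implies an independence that the other does not. By Theorem 4, $P(y\mid \mathrm{do}(x))$ is generically IGP in this pair. It is not IG: the chains disagree when $X$ and $Y$ are dependent and $Z$ is independent of $(X,Y)$.

## 5 Discussion

### 5.1 Interpretation of the Results

When a formula identifies an effect throughout a collection, a failure of ICD never reflects a missing causal rule. It comes entirely from requiring the same proof in each graph.

Yvernes et al. (2026) show that IG equals ICD when the collection has a greatest element under edge inclusion. Corollary 2 is the counterpart for the larger relation $\preceq$, which also compares graphs with conflicting causal directions. Example 4 shows that ISD must then take the place of ICD.

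### 5.2 Scope

Our formulas allow nested sums in denominators, but not arbitrary linear combinations there. We do not treat zero probabilities or state spaces of prescribed size.

Theorem 2 answers the question of Tikka (2026) for derivations that may use (D1) and (D2). It does not address his narrower format, in which every intermediate result is a single probability term. It is consistent with the incompleteness result of Kivva et al. (2026), which concerns a query determined by partial margins through no rational formula.

Finally, we do not decide IG itself for arbitrary collections. IG also depends on the exceptional distributions compatible with two incomparable diagrams. Such intersections can be very complicated: without positivity, their conditional independences are undecidable even for two DAGs (Li, 2024).

## 6 Conclusion

In positive discrete models, do-calculus and elementary algebra prove every valid identity between sum–product–quotient formulas, and a normal form decides which identities are valid. For collections of graphs, this gives a complete method for checking a common formula and a decision procedure for generic identifiability. Natural next steps are to allow linear combinations in denominators and to work directly on compact descriptions of collections.

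## References

- Babai, L. (2016). Graph isomorphism in quasipolynomial time. *STOC*.
- Evans, R. J. (2018). Margins of discrete Bayesian networks. *Annals of Statistics*, 46.
- Faben, J., & Jerrum, M. (2015). The complexity of parity graph homomorphism: an initial investigation. *Theory of Computing*, 11.
- Freni, F., Henckel, L., & Weichwald, S. (2026). Verifying formulas for interventional distributions. arXiv:2607.13883.
- Huang, Y., & Valtorta, M. (2006). Pearl's calculus of intervention is complete. *UAI*.
- Ibeling, D., Icard, T., & Mossé, M. (2024). On probabilistic and causal reasoning with summation operators. *Journal of Logic and Computation*.
- Kivva, Y., Etesami, J., & Kiyavash, N. (2023). On identifiability of conditional causal effects. *UAI*.
- Kivva, Y., Novik, A., & Kiyavash, N. (2026). On the incompleteness of do-calculus for universal identifiability. arXiv:2611.08916.
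- Li, C. T. (2024). A pair of Bayesian network structures has undecidable conditional independencies. arXiv:2405.07107.
- Lovász, L. (1967). Operations with structures. *Acta Math. Acad. Sci. Hungar.*, 18.
- *Necessary and sufficient graphical conditions for front-door identification of interventional distributions* (2026). arXiv:2612.17270.
- Pearl, J. (2009). *Causality*, 2nd ed. Cambridge University Press.
- Perković, E., Textor, J., Kalisch, M., & Maathuis, M. H. (2018). Complete graphical characterization and construction of adjustment sets in Markov equivalence classes of ancestral graphs. *JMLR*, 18.
- Richardson, T. S., Evans, R. J., Robins, J. M., & Shpitser, I. (2023). Nested Markov properties for acyclic directed mixed graphs. *Annals of Statistics*, 51.
- Shenoy, P. P., & Shafer, G. (1990). Axioms for probability and belief-function propagation. *Uncertainty in Artificial Intelligence 4*.
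- Shpitser, I., & Pearl, J. (2006). Identification of conditional interventional distributions. *UAI*.
- Shpitser, I., VanderWeele, T., & Robins, J. M. (2010). On the validity of covariate adjustment for estimating causal effects. *UAI*.
- Tian, J., & Pearl, J. (2002). On the testable implications of causal models with hidden variables. *UAI*.
- Tikka, S. (2026). Validating identifying functionals across causal diagrams. arXiv:2612.07232.
- van der Zander, B., Bläser, M., & Liśkiewicz, M. (2023). The hardness of reasoning about probabilities and causality. *IJCAI*.
- Yvernes, C., Clausel, M., Devijver, E., & Gaussier, E. (2026). Causal effect identifiability in causal abstractions: a strict hierarchy of criteria. arXiv preprint.

## A Proofs of Sections 2, 4.1 and 4.2

### A.1 Proof of Lemma 1

We include the standard argument to show that only our rules are used. Identity (1) follows from (D3). Rule 3 of do-calculus gives $Q[S]=q_S$. It also gives $\sum_{i_v}Q[A]=Q[A\setminus v]$ for each sink $v$ of $A$.

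Suppose that $A=A_1\sqcup A_2$, with no bidirected edge between the parts, and let $v\in A_1$ be a sink of $A$. Then
$$\frac{Q[A]}{Q[A\setminus v]}=P(i_v\mid \mathrm{do}(i_{V\setminus A}),i_{A\setminus v})=P(i_v\mid \mathrm{do}(i_{V\setminus A_1}),i_{A_1\setminus v})=\frac{Q[A_1]}{Q[A_1\setminus v]}.$$

The middle step is Rule 2. To check it, remove the arrows into $V\setminus A$ and out of $A_2$. Consider an active path from $v$ to its first vertex $a$ in $A_2$. Its interior vertices are conditioned on, so they are colliders in $A_1$. Since $v$ is a sink, its last edge points into $A_1$. That edge is either directed out of $a$ or bidirected, and both are impossible.

Induction on $|A|$ now gives $Q[A]=Q[A_1]Q[A_2]$, hence (2) and (3). Applying the display to the initial segments of $A$ and telescoping gives (4). ∎

### A.2 Proof of Theorem 1

Let $s\ge1$ bound the number of bound indices of each network considered, and let $p>2s$ be prime. A network is *flat* if it has no denominators. We call its own indices *vertices*.

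Define the flat network $T^{(p)}$ recursively. If an isomorphism class of denominators $R$ has multiplicity $k$, remove these denominators and multiply in $p-k$ copies of $R^{(p)}$ with fresh vertices. Each denominator has an own index, so $1\le k\le s$, and therefore
$$s+1\le p-k\le p-1.$$
If $R$ is prime, induction shows three things: $R^{(p)}$ is connected, it has the same free indices as $R$, and each of its atoms contains one of its vertices. In particular, atoms from different copies never merge.

**Lemma 2 (Rigidity).** Let $T,T'$ be reduced. If $T^{(p)}\cong T'^{(p)}$, then $T\cong T'$. Moreover, $p$ does not divide $|\mathrm{Aut}(T^{(p)})|$.

*Proof.* We use induction on the number of vertices of $H=T^{(p)}$.

These vertices are partitioned into the *nodes* of a rooted tree. The root is the set $U$ of own indices of $T$. Every copy of a denominator, at any depth, contributes its own indices as a node. For a non-root node $\nu$, let $H_\nu$ be the set of vertices in its subtree. We use the following facts.

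- Adjacent vertices lie on a common path of nodes starting at the root, and each such path holds at most $s$ vertices.
- $H_\nu$ is connected, and its outside neighbors lie in proper ancestors of $\nu$.
- $\nu$ has a sibling copy $\nu'$ such that $H_{\nu'}$ has the same size and the same outside neighbors as $H_\nu$.

Call a vertex *repeated* if it lies in one of $s+1$ pairwise disjoint connected sets $C_0,\dots,C_s$ with $H|_{C_0}\cong\dots\cong H|_{C_s}$. Isomorphisms preserve this property. Every vertex outside $U$ is repeated, since $p-k\ge s+1$.

*Claim: no vertex of $U$ is repeated.* Suppose that $C_0$ contains $u\in U$. The networks $H|_{C_j}$ have the same free indices. So the sets $C_j$ have the same set $B$ of outside neighbors, and each is a connected component of $H-B$.

Let $\nu$ be a deepest node meeting $B$, or the root if $B$ is empty. Some $C_j$ avoids all nodes on the path from the root to $\nu$. This $C_j$ meets $H_\mu$ for some child $\mu$ of $\nu$. That is clear if $B$ is empty, and otherwise it holds because $C_j$ contains a neighbor of a vertex in $B\cap\nu$.

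The set $H_\mu$ is connected and avoids $B$, so it lies in $C_j$. Its outside neighbors lie on the path that $C_j$ avoids. Hence $C_j=H_\mu$, and $B$ lies on that path. There are two cases.

*Case 1: $\nu$ is not the root.* The connected set $C_0$ contains $u\notin H_\nu$ and has a neighbor in $B\cap\nu$. So it contains an outside neighbor of $H_\nu$. That vertex is also adjacent to $H_{\nu'}$, which is connected and avoids $B$. Thus $H_{\nu'}\subseteq C_0$, and
$$|C_0|\ge|H_\nu|>|H_\mu|=|C_j|,$$
a contradiction.

*Case 2: $\nu$ is the root.* Then $B\subseteq U$, and $H|_{C_j}\cong R^{(p)}$ for a denominator $R$ of $T$. Put $W=C_0\cap U$. The set $C_0$ consists of $W$ and all copies of the denominators that contain an index of $W$. Hence $W$ is connected in $T$, and $H|_{C_0}=(T|_W)^{(p)}$. The network $T|_W$ is reduced, and $C_0$ has fewer vertices than $H$. By induction, $T|_W\cong R$. This contradicts that $T$ is reduced, and proves the claim.

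Now take an isomorphism $T^{(p)}\to T'^{(p)}$. The claim applies to both sides, so it maps $U$ onto the own indices of $T'$. After renaming, it fixes $U$ pointwise. It matches the atoms of $T$ with those of $T'$. It also matches the components left after deleting $U$, which are the copies of denominators. By induction, matched copies come from isomorphic denominators. The counts $p-k$ determine the multiplicities $k$, so $T\cong T'$.

Finally, restriction to $U$ maps $\mathrm{Aut}(H)$ into a symmetric group of degree at most $s<p$. The kernel has order
$$\prod_R(p-k_R)!\;|\mathrm{Aut}(R^{(p)})|^{\,p-k_R},$$
where $R$ runs over the isomorphism classes of denominators, with multiplicities $k_R$. By induction this is prime to $p$. ∎

Let $I$ be a finite set containing all free indices of the networks considered. For flat networks $K$ and $H$, an *embedding* is an injective sort-preserving map $f$ from the vertices of $K$ to those of $H$ with the following property. After extending $f$ by the identity on $I$, we have $e_H(f(a))=e_K(a)$ for every atom $a$ on $I$ and the vertices of $K$, including atoms of exponent zero. Let $\mathrm{emb}(K,H)$ be the number of embeddings.

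**Lemma 3 (Congruence).** Suppose that $\sum_tc_tT_t=0$ in every interpretation, with $c_t\in\mathbb Z$. Then, for every flat $K$,
$$\sum_tc_t\,\mathrm{emb}(K,T_t^{(p)})\equiv0\pmod p.$$

*Proof.* *Step 1: weights.* Give each state a weight, and read each $\sum_i$ as a weighted sum. Integer weights of at least $2$ amount to duplicating states, so the identity holds for them. It is rational in the weights, so it holds for all positive weights. By continuity it holds for nonnegative weights, provided that each sort keeps a state of positive weight.

*Step 2: a special interpretation.* Take as states the elements of $I$, the vertices of $K$, and one state $*$ of each sort. Give them the weights $0$, $w_k$ (for the vertex $k$) and $1$, respectively. Set every array entry involving a state $*$ to $1$. The other entries are independent indeterminates $\theta_a$.

Let $\mathcal O$ be the ring of fractions $f/(1+g)$, where $f,g\in\mathbb Z[\theta^{\pm1},w]$ and $g$ lies in the ideal $(w)$ generated by the $w_k$. Under any assignment of its free indices, a prime network has its value in $1+(w)\mathcal O$. Indeed, at $w=0$ all its own indices take the state $*$. Each of its atoms is then $1$, and so is each denominator, by induction. Such values are units. Thus all networks take values in $\mathcal O$, and the identity holds in $\mathcal O$.

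*Step 3: characteristic $p$.* Map $\mathcal O$ to the ring
$$\Lambda=\mathbb F_p[\theta^{\pm1},w]/(w_k^2:k\text{ a vertex of }K).$$
For $\delta\in(w)$ we have $(1+\delta)^p=1+\delta^p=1$ in $\Lambda$. So $R^{-k}=R^{p-k}$ for every prime network $R$. By induction and distributivity, $T$ and $T^{(p)}$ have the same value in $\Lambda$. Hence $\sum_tc_tT_t^{(p)}=0$ in $\Lambda$.

*Step 4: one coefficient.* Assign each free index to itself, and let $H$ be flat. The summands of $H$ with weight $\prod_kw_k$ send exactly one vertex $f(k)$ to each $k$, and all other vertices to $*$. They correspond to the injective sort-preserving maps $f$, and the summand for $f$ carries the monomial $\prod_a\theta_a^{e_H(f(a))}$. So the coefficient of $\prod_kw_k\prod_a\theta_a^{e_K(a)}$ in $H$ is $\mathrm{emb}(K,H)$ modulo $p$. ∎

*Proof of Theorem 1.* Suppose that some coefficient is nonzero. Discard the zero coefficients and scale the others to integers. Choose a prime $p$ larger than $2s$ and all $|c_t|$. Number the networks so that $K=T_1^{(p)}$ has the most vertices. Any embedding of $K$ into $T_t^{(p)}$ is then an isomorphism, so by Lemma 2 there is none for $t\ne1$. Lemma 3 gives $c_1|\mathrm{Aut}(K)|\equiv0\pmod p$, contrary to Lemma 2. ∎

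### A.3 Proof of Theorem 2

**Existence of normal forms.** By (1) and (2), we may assume that all atoms have the form $q_S$. Given a network whose denominators are $G$-reduced, *clean* it by repeating two steps:

- If $T|_W$ is isomorphic to a denominator $R$, with $W$ connected, move $\sum_W$ inward and cancel $T|_W$ against $R$. Here $R$ contains no index of $W$, because it has the same free indices as $T|_W$.
- If an own index is barren, sum it out by (3).

Each step is derivable, removes own indices and creates no denominator. So cleaning ends at a $G$-reduced network.

Now use induction on expressions. Atoms and $1$ are $G$-reduced networks.

- *Product.* Unite the own indices and the denominators, add the exponents, and clean.
- *Sum.* Add the summed index to $U$, and clean.
- *Inverse.* Let $W_1,\dots,W_r$ be the components of $U$. By (D2), $T$ is the product of the $G$-reduced prime networks $T|_{W_j}$, of powers of atoms, and of inverses of the denominators containing no own index. To invert it, make the $T|_{W_j}$ denominators and negate the exponents of those atoms. Then multiply by those former denominators, using the product case.

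Collecting isomorphic networks gives a normal form.

**Independence of $G$-reduced networks.** We show that no nonempty normal form vanishes in all models of $G$.

Introduce a *latent* sort for each bidirected edge and for each vertex. Let $L(v)$ consist of the latent sort of $v$ and those of the bidirected edges at $v$. Introduce a symbol $t_v$ with argument sorts $v$, $\mathrm{Pa}(v)$ and $L(v)$, and put $N_v=\sum_{i_v}t_v$.

Every interpretation defines a model of $G$: the latent variables are independent and uniform, and $v$ is drawn from the kernel $t_v/N_v$. In this model an atom $a=q_S(\cdot)$ equals its *block*
$$B(a)=\sum_{\ell}\prod_{v\in S}\frac{t_v}{N_v}$$
divided by a product of latent cardinalities. Here $\ell$ has one index of each sort in $\bigcup_{v\in S}L(v)$.

The block has the same free indices as $a$, and it determines $a$. It is prime because $S$ is a single district. It is reduced because its own indices are latent, while those of its denominators are not.

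For a $G$-reduced network $T$, define $T^*$ recursively:

- replace $a^k$, for $k>0$, by $k$ fresh copies of $B(a)$, multiplied in;
- replace $a^{-k}$ by $k$ denominators $B(a)$;
- replace each denominator $R$ by $R^*$.

This operation preserves primality and free indices.

*The network $T^*$ determines $T$.* The components of its latent own indices are the blocks of the atoms with positive exponent. Its denominators are of three distinguishable kinds. Those with a latent free index are the $N_v$. Those whose own indices are all latent are the blocks of the atoms with negative exponent. The others are the $R^*$, which determine the $R$ by induction.

*The network $T^*$ is reduced.* Its denominators are reduced by induction. Suppose that $W$ is connected and $T^*|_W$ is isomorphic to a denominator.

If that denominator is an $N_v$, then $W$ is one index of sort $v$, contained only in one atom $t_v$. The index therefore occurs in just one block, say of $q_S$, and in no denominator, and $v$ has no child in $S$. So it is barren in $T$, which is impossible.

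Otherwise $T^*|_W$ has no latent free index. Every factor of a multiplied-in block contains a latent index, and the latent indices of a block are connected. So $W$ contains all latent indices of each such block that has a factor meeting $W$. This leaves two possibilities.

- If $W$ is entirely latent, then $T^*|_W=B(a)$ with $e(a)>0$. The matching denominator would require $e(a)<0$.
- If $W$ has a nonempty observed part $W_0$, then $W_0$ is connected in $T$ and $T^*|_W=(T|_{W_0})^*$. The matching denominator is some $R^*$, so $T|_{W_0}\cong R$. But $T$ is reduced.

Both are impossible, so $T^*$ is reduced.

Now suppose that a normal form $\sum_tc_tT_t$ vanishes in all models. In the models just constructed, $T_t$ equals $T_t^*$ times a Laurent monomial in the latent cardinalities $\sum_\ell1$. Multiply by a common monomial to make all its exponents nonnegative. Each term becomes $T_t^*$ with some additional latent own indices that occur in no factor. These networks are still reduced and pairwise non-isomorphic. By Theorem 1, the normal form is empty.

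**The equivalences.** If $\Phi=\Psi$ is valid, the difference of any normal forms of $\Phi$ and $\Psi$ vanishes in all models. So these normal forms coincide. This proves uniqueness and (1)⇒(3). Rewriting $\Phi$ to its normal form and then back to $\Psi$ proves (3)⇒(2). Soundness gives (2)⇒(1). ∎

### A.4 Proof of Theorem 3

*Upper bound.* Applying (1) and (2) enlarges the input polynomially. After that, normalization never increases the total number of summed indices, nor the sum of $|S|$ over all occurrences of atoms $q_S$. So it takes polynomially many steps on objects of polynomial size.

If $T|_W\cong R$ with $W$ connected, then $W$ is a component of $U$ after the free indices of $R$ are deleted. Thus each denominator has at most $|U|$ candidate sets $W$.

It remains to test networks for isomorphism. Encode a network by a colored incidence graph with nodes for its indices, atoms, argument positions and nested networks. The colors record sorts, symbols, exponents, positions, depths and the names of free indices. Each test is then an instance of colored graph isomorphism, which reduces to graph isomorphism.

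*Lower bound.* Given a nonempty graph $J$, add two universal vertices and form the vertex–edge incidence graph $\Gamma$. It is bipartite with minimum degree at least $2$. Its isomorphism type, with the sides distinguished, determines that of $J$ and conversely. In the diagram $A\to B$, put
$$E_J=\sum_{(a_i),(b_j)}\ \prod_{ij\in\Gamma}P(a_i,b_j)=\sum_{(a_i),(b_j)}\ \prod_{ij\in\Gamma}q_A(a_i)\,q_B(b_j,a_i).$$
The right side is flat and has no barren index. By Theorem 2, $E_J=E_{J'}$ is valid exactly when $J\cong J'$. Hence $P(b\mid a)E_J/E_{J'}$ is a valid formula for $P(b\mid \mathrm{do}(a))$ exactly when $J\cong J'$. ∎

## B Proofs of Section 4.3

### B.1 Models Near the Uniform Distribution

Evans (2018) proved that the nested Markov constraints (Tian & Pearl, 2002; Richardson et al., 2023) account for all equality constraints of a discrete latent-variable model, by studying it at the uniform distribution. We need a whole neighborhood of that distribution to be realized, and we prove this directly.

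Fix $G$ and state spaces of sizes $n_v$, and put $n_S=\prod_{v\in S}n_v$. Call a family $(q_S)_{S\in\mathcal S(G)}$ of real functions of $i_{S\cup \mathrm{Pa}(S)}$ *coherent* if it satisfies (3). Every model gives a coherent family.

Let $\mathcal H_S$ be the space of functions of $i_{S\cup \mathrm{Pa}(S)}$ whose sum over $i_v$ vanishes for each sink $v$ of $S$. Let $k_S$ be the orthogonal projection of $q_S$ onto $\mathcal H_S$. Two solutions of (3) with the same right sides differ by an element of $\mathcal H_S$. Therefore
$$q_S\text{ is determined by }k_S\text{ and the right sides of (3).}\tag{5}$$

**Lemma 4 (Coordinates).** The map $q\mapsto k$ is a bijection from coherent families onto $\bigoplus_S\mathcal H_S$, with polynomial inverse. The family $q_S=1/n_S$ has $k=0$, and every $k$ close to $0$ comes from a model of $G$.

*Proof.* We first show that $\mathcal H_S$ is spanned by the products $\prod_{v\in S}g_v(i_v,i_{\mathrm{Pa}(v)})$ in which $\sum_{i_v}g_v=0$ for every $v$. These products lie in $\mathcal H_S$, since a sink occurs only in its own factor.

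For the converse, identify each state space with a cyclic group. Over $\mathbb C$, a basis of $\mathcal H_S$ consists of the characters $\prod_v\chi_v$ that are nontrivial at every sink. Distribute such a character among the factors as follows.

- For a sink $v$, put $\chi_v$ in $g_v$.
- For any other $v\in S$, write $\chi_v=\chi'\chi''$ with $\chi'$ nontrivial. Put $\chi'$ in $g_v$, and $\chi''$ in the factor of a child in $S$.
- For $v\in \mathrm{Pa}(S)\setminus S$, put $\chi_v$ in the factor of a child in $S$.

Expanding the $g_v$ into real and imaginary parts gives a real spanning set.

Choose bases of all the $\mathcal H_S$ from these products, and list their elements as $f_j=\prod_{v\in S_j}g_{j,v}$. For each $j$, choose a bidirected spanning tree of $S_j$ and put a fresh independent uniform sign on each of its edges. Let $\xi_{j,v}$ be the product of the signs on the tree edges at $v$. For $A\subseteq S_j$, the mean of $\prod_{v\in A}\xi_{j,v}$ is $1$ if $A$ is empty or equals $S_j$, and $0$ otherwise.

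Given $h_S=\sum_{j:S_j=S}\alpha_jf_j$, choose real numbers $\alpha_{j,v}$ with product $\alpha_j$ and $|\alpha_{j,v}|=|\alpha_j|^{1/|S_j|}$. For small $h$, the kernels
$$\frac1{n_v}\Big(1+\sum_{j:\,v\in S_j}\alpha_{j,v}\,g_{j,v}\,\xi_{j,v}\Big)$$
are positive and normalized, so they define a model of $G$. Multiplying them and averaging over the signs gives
$$q_S=\frac1{n_S}\sum_{\mathcal F}\ \prod_{S'\in\mathcal F}h_{S'},\tag{6}$$
where $\mathcal F$ ranges over the families of pairwise disjoint members of $\mathcal S(G)$ contained in $S$, including the empty family.

The right side of (6) is coherent for small $h$. It is polynomial in $h$, so it is coherent for all $h$. It has $k_S=h_S/n_S$ plus a polynomial in the $h_{S'}$ with $S'\subsetneq S$. Thus $h\mapsto k$ is a triangular polynomial bijection with polynomial inverse. It fixes $0$, because constants are orthogonal to $\mathcal H_S$. Finally, $q\mapsto k$ is injective by (5) and induction. ∎

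Let $\mathcal I$ be the smallest family that contains the districts of $V$ and, with each member $S$ and each sink $v$ of $S$, contains the districts of $S\setminus v$. Start from $Q[V]=P$, and alternately apply (4) and sum over a sink. This gives a do-free expression $\psi_S$ for each $q_S$ with $S\in\mathcal I$. Fix one such expression for each $S$.

By (5), the subvector $k_{\mathcal I}$ determines $(q_S)_{S\in\mathcal I}$. So $P$ is a polynomial function of $k_{\mathcal I}$. Conversely, the $\psi_S$ recover $k_{\mathcal I}$ from $P$. These are the coordinates used in Definition 4.

Let $\mathcal K(G)$ be the following finite list of do-free identities, all valid in $G$:

- $\psi_S$ is unchanged when a free index of a sort outside $S\cup \mathrm{Pa}(S)$ is replaced by a fresh one;
- the $\psi_S$, for $S\in\mathcal I$, satisfy (3);
- $P=\prod_{S\text{ district of }V}\psi_S$.

This list is computable from $G$ and does not depend on the state spaces.

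**Lemma 5.** (i) On fixed state spaces, every distribution that satisfies $\mathcal K(G)$ and is close enough to uniform is compatible with $G$. (ii) $G\preceq G'$ if and only if $\mathcal K(G')$ is valid in $G$.

*Proof.* (i) Let $k_S$ be the projection of $\psi_S(P)$ for $S\in\mathcal I$, and put $k_S=0$ otherwise. By continuity $k$ is small, so it comes from a model. By (5) and induction, this model has $q_S=\psi_S(P)$ for $S\in\mathcal I$. Its distribution is therefore $P$.

(ii) Necessity is immediate. Conversely, suppose that $\mathcal K(G')$ is valid in $G$, and fix state spaces. By (i), the models of $G$ with small $k$ have distributions compatible with $G'$. So any do-free identity valid in $G'$ holds on an open set of $k$. It is rational in $k$, and hence holds in all models of $G$. ∎

**Enlarging state spaces.** Choose surjections $\pi_v$ from larger state spaces onto the given ones, and let $m_v(i)$ be the size of the fiber containing $i$. To *split* a model, let each variable compute its old value from its projected parents and then choose uniformly in that fiber. The new value of $P(y\mid \mathrm{do}(x),z)$ is the old value at the projected states, divided by $\prod_{v\in Y}m_v$. This has two consequences.

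- **(S1)** Two models with the same distribution and different query values keep both properties after splitting.
- **(S2)** A distribution $P$ that violates $\mathcal K(G')$ still violates it after splitting.

For (S2), let $P'$ be the split distribution. Induction along the construction of $\psi_S$ gives $\psi_S(P')=(\psi_S(P)\circ\pi)/\prod_{v\in S}m_v$. So the two sides of each identity in $\mathcal K(G')$ are rescaled by the same factor.

### B.2 Proof of Theorem 4

**(2)⇒(1).** Suppose that $G\not\preceq G'$. By Lemma 5(ii) and (S2), on all sufficiently large state spaces some model of $G$ violates $\mathcal K(G')$. The defect is a nonzero rational function of the coordinates $k_{\mathcal I}$ of $G$, so it vanishes only on a null set. There are finitely many pairs, so one size threshold serves for all of them.

Let $P^\star$ be compatible with $G$ and lie outside these null sets. Every $G'\in\mathcal C$ compatible with $P^\star$ then satisfies $G\preceq G'$. In each model of $G'$ with distribution $P^\star$, the query equals $\psi_{G'}(P^\star)$. By (2), this is its value in $G$. So IGP holds at $P^\star$.

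**(1)⇒(2).** We show that if (2) fails, then on all sufficiently large state spaces IGP fails on a nonempty open set of coordinates for some $G\in\mathcal C$.

Suppose first that $\tau$ is not identifiable in $G$. By (S1), on all sufficiently large state spaces two models of $G$ have the same $k_{\mathcal I}$ and differ in some entry of $\tau$. Write $k=(k_{\mathcal I},k')$. By Lemmas 1 and 4, this entry is a ratio $A/B$ of polynomials in $k$, with $B>0$ in every model. Hence the polynomial
$$A(k_{\mathcal I},k')\,B(k_{\mathcal I},k'')-A(k_{\mathcal I},k'')\,B(k_{\mathcal I},k')$$
is not identically zero. It is therefore nonzero on a nonempty open set arbitrarily close to $0$, where both points come from models by Lemma 4. IGP fails on the projection of this set to $k_{\mathcal I}$, which is open.

Suppose next that $\tau$ is identifiable in every graph, but $G\preceq G'$ and $\tau=\psi_{G'}$ is not derivable in $G$. By Theorem 2, this identity fails in a model of $G$ on some state spaces. On these state spaces its defect is a nonzero rational function of $k$, so it is nonzero on a nonempty open set arbitrarily close to $0$. By Lemmas 4 and 5, each point of this set gives a model of $G$ and a model of $G'$ with the same distribution and different query values.

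By (S1), such a pair exists on all larger state spaces too. So $\tau=\psi_{G'}$ fails in a model of $G$ on each of them. The same argument then gives a nonempty open set of $k$, and hence of $k_{\mathcal I}$, on which IGP fails.

**Decidability.** Run the identification algorithm in each graph. Decide each relation $G\preceq G'$ by Lemma 5(ii) and Theorem 3. Then decide each required identity $\tau=\psi_{G'}$ by Theorems 2 and 3. ∎
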